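# An eight moment theorem for the partition function of Wigner random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connected correlators of a real Wigner matrix $B$ of order $n$ are generated by the free energy $W_n(V)=\log \mathbb E\,e^{n\,\mathrm{tr}V(B)}$. We show that the free energy itself is universal by steps. The off-diagonal entries have a symmetric law, bounded or Gaussian, other than a random sign. The potential $V$ is analytic, has small norm independently of $n$, and is balanced: the weight $e^{n\,\mathrm{tr}V(B)}$ changes the variance of the entries by $O(n^{-1/2})$. If two such laws have the same moments below order $2j$, their free energies differ by $O(n^{2-j/2})$, and this exponent is attained for every even $j\ge4$. Thus eight matching moments make the ratio of the partition functions tend to one, while six do not. When the matched moments and the diagonal are those of the GOE, the $1/n$ expansion of the invariant one-matrix model holds up to this error, even for discrete off-diagonal entries.

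## 1. Introduction

The partition function of an invariant ensemble is understood in great detail. Its expansion in $1/n$ goes back to 't Hooft [2] and to Brézin, Itzykson, Parisi and Zuber [3]. The leading term is governed by a large deviation principle [5], and for analytic, uniformly convex potentials the full expansion is a theorem [4]. These proofs use the explicit joint density of the eigenvalues.

Wigner ensembles have no such density, and their universality results mostly concern typical matrices. Four moments determine the local statistics [6], and the fourth moment enters the two-point correlator and the first correction to the density [7, 8]. Cicuta and Pernici [1] placed the last two facts in a hierarchy, which they called incremental universality. If two ensembles first differ in the moment of order $2j$, their normalized $r$-trace connected correlators differ at order $n^{2-r-j}$, for $r\le j$.

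These correlators are the Taylor coefficients of $W_n(V)$, so it is natural to ask whether the hierarchy holds for $W_n(V)$ at a fixed potential. The individual correlators do not answer this. Every $r$ contributes at order $n^2$, and the expectation is in general carried by matrices of probability $e^{-cn^2}$.

Earlier work on such rare matrices concerns the leading exponential order. Guionnet and Husson [9] treat the largest eigenvalue, at speed $n$. At speed $n^2$, Cugliandolo, Kurchan, Parisi and Ritort [10] and Hartnoll, Mazenc and Shi [11] argued that models of sign matrices have the leading free energy of a spherical model at high temperature. A formal large deviation principle for perturbed Gaussian matrices is the subject of [12]. We know of no earlier result that controls $W_n(V)$ up to $o(1)$ for non-Gaussian entries and a fixed non-quadratic potential.

We prove here that the hierarchy survives, with each even moment gaining a factor $n^{-1/2}$. Sections 2 and 3 state the results, and the Conclusions separate them from what was known. All proofs are in the appendices.

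## 2. Incremental universality of the free energy

Fix $K\ge1$. Let $A$ be a real symmetric matrix of order $n$ with independent entries $A_{ab}$, $a\le b$, and put $B=A/\sqrt n$.

The off-diagonal entries have a symmetric law $\mu$ with moments $v_{2l}$ and $v_2=1$. It is either supported in $[-K,K]$ or standard Gaussian. The diagonal entries have a common law, which is either supported in $[-K,K]$ or is $N(0,2)$. The zero diagonal of [1] is allowed. The diagonal law is the same in all ensembles that we compare.

The potentials are
$$
V(y)=\tau y^2+\int\log(1-y/z)\,\rho(dz),\qquad \|V\|=|\tau|+\|\rho\|. \tag{2.1}
$$
Here $\tau$ is real, and $\rho$ is a complex measure on $\{|\operatorname{Im}z|\ge1\}$, of total variation $\|\rho\|$, with $\rho(\bar E)=\overline{\rho(E)}$.

By Cauchy's formula this includes, up to a constant, every real $V$ whose derivative is analytic near the strip $|\operatorname{Im}z|\le 1$, decays in it, and is integrable on its boundary. It also includes the weights $|\det(z-B)|^{cn}$ with $|\operatorname{Im}z|\ge1$.

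Define
$$
W_n(\mu,V)=\log\mathbb E\,e^{n\,\mathrm{tr}V(B)},\qquad
\langle F\rangle_V=e^{-W_n}\,\mathbb E\big[F e^{n\,\mathrm{tr}V(B)}\big],\qquad
\delta_n(\mu,V)=\langle A_{12}^2\rangle_V-1 .
$$

**Theorem 1.** *There is $\varepsilon_0=\varepsilon_0(K)>0$ with the following property. Let $j\ge2$. Let $\mu,\mu'$ be laws as above, neither of them the law of a random sign, with $v_{2l}=v'_{2l}$ for $l<j$. Then, for $\|V\|\le\varepsilon_0$ and $n\ge n_0$,*
$$
|W_n(\mu',V)-W_n(\mu,V)|\le C\,n^2\big(|\delta_n(\mu,V)|+n^{-1/2}\big)^{j}, \tag{2.2}
$$
$$
|\delta_n(\mu',V)-\delta_n(\mu,V)|\le C\big(|\delta_n(\mu,V)|+n^{-1/2}\big)^{j/2}. \tag{2.3}
$$
*The constants $C$ and $n_0$ depend only on $K,j,\mu,\mu'$.*

The term $\delta_n$ cannot be dropped. For $V=\tau y^2$ the expectation factorizes, and if $v_{2j}\neq v_{2j}'$ the left side of (2.2) has order $n^2|\tau|^j$ for small $\tau$.

Call a potential, which may depend on $n$, *balanced* if $\delta_n=O(n^{-1/2})$. By (2.3) with $j=2$, this property is the same for all laws allowed in Theorem 1.

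Balancing costs one parameter. For every $V$ of sufficiently small norm and all large $n$, there is $\tau_n=O(\|V\|+n^{-1/2})$ with
$$
\delta_n(\mu,V+\tau_ny^2)=0. \tag{2.4}
$$
For a balanced potential, (2.2) reads
$$
W_n(\mu',V)-W_n(\mu,V)=O(n^{2-j/2}). \tag{2.5}
$$
The case $j=5$ is the eight moment theorem: **if the first eight moments agree, the ratio of the two partition functions is $1+O(n^{-1/2})$.**

The exponent can be guessed from [1]. Put
$$
\hat V_l=\frac1\pi\int_0^\pi V(2\cos\phi)\cos(2l\phi)\,d\phi .
$$
For polynomial $V$ and zero diagonal, the formula of [1] gives the leading change of the $r$-th cumulant of $n\,\mathrm{tr}V(B)$ as
$$
2^{r-1}n^{2+r-j}\,(v'_{2j}-v_{2j})\sum_{l_1+\dots+l_r=j,\ l_i\ge1}\hat V_{l_1}\cdots\hat V_{l_r}. \tag{2.6}
$$
The mode $l=1$ changes the variance of the entries. If it is removed, then $r\le j/2$, which suggests (2.5). Our proof does not use this heuristic.

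## 3. Exact order of the steps and invariant ensembles

**Theorem 2.** *In Theorem 1 let $j=2k$ with $k\ge2$. Let $V=V_n$ satisfy $\|V\|\le\varepsilon_0$ and $\delta_n(\mu,V)=o(n^{-1/2})$. Then*
$$
n^{k-2}\big(W_n(\mu',V)-W_n(\mu,V)\big)=(v'_{4k}-v_{4k})\Big(\frac{2^{k-1}}{k!}\hat V_2^{\,k}+O(\|V\|^{k+1})\Big)+o(1). \tag{3.1}
$$
*The constant in the $O$ term depends only on $K$ and $k$.*

Take a small fixed multiple of a potential with $\hat V_2\ne0$, and balance it by (2.4). This does not change $\hat V_2$. If $v_{4k}\neq v'_{4k}$, Theorem 2 then shows that the order in (2.5) is exact.

With a Gaussian diagonal, the balance condition is explicit. Let $\varrho_V$ be the probability measure that minimizes
$$
\int\big(y^2/4-V(y)\big)\,d\varrho(y)-\frac12\iint\log|y-y'|\,d\varrho(y)\,d\varrho(y').
$$
Let $W_n^{\rm GOE}(V)\sim\sum_{l\ge0}n^{2-l}F_l(V)$ be the expansion [4] for Gaussian entries.

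**Corollary 3.** *Let the diagonal law be $N(0,2)$. Let $V$ be independent of $n$, with $\|V\|\le\varepsilon_0$, and suppose that $\varrho_V$ has variance one. Then $V$ is balanced. If $\mu$ has the Gaussian moments below order $2j$, where $j\ge2$, then*
$$
W_n(\mu,V)=\sum_{0\le l<j/2}n^{2-l}F_l(V)+O(n^{2-j/2}). \tag{3.2}
$$
*For $j=2$ this includes random signs. If $j\geq4$ is even, (3.1) applies to the comparison of $\mu$ with the Gaussian law.*

Every sufficiently small potential satisfies the variance condition after adding a suitable $\tau y^2$, with $\tau=O(\|V\|)$.

As an example, take $V$ as in Corollary 3, and let $\mu$ be the Gauss–Hermite quadrature law with $q$ atoms. It has the Gaussian moments below order $2q$, and $v_{2q}=(2q-1)!!-q!$. Hence
$$
W_n(\mu,V)-W_n^{\rm GOE}(V)=
\begin{cases}
-24\,\hat V_2^{\,2}+O(\|V\|^3)+o(1), & q=4,\\
O(n^{-1/2}), & q=5.
\end{cases}
$$

## 4. Conclusions

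Our results concern symmetric entry laws, bounded or Gaussian, and small potentials of the form (2.1). They relate to earlier work as follows.

* In [1], the number of matching moments measures the agreement of each fixed connected correlator. Theorem 1 proves such a hierarchy for the generating function, on a ball of potentials that depends neither on $n$ nor on $j$.

* The four moment theorem [6] concerns typical matrices. For balanced partition functions, eight moments suffice by Theorem 1, and the eighth is needed by Theorem 2.

* The correspondence between discrete and continuous matrix models in [10, 11] concerns the term of order $n^2$. Corollary 3 reaches any prescribed order in $1/n$, given enough Gaussian moments.

We do not claim that (2.5) is sharp for odd $j$. Nor do we prove an infinite expansion for a fixed non-Gaussian law. Large potentials are not treated; there [10] predicts glassy phases for sign matrices.

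## 5. Supporting information: conventions and index

A) A Poincaré inequality for the weighted ensemble

B) Two rows of the matrix and their Wick products

C) The weight of a single entry

D) Proofs of Theorems 1 and 2

E) Comparison with the invariant ensemble

The main step is Proposition 5. It says that the weight of one entry $t$ is $e^{\theta t^2}$ times a function that varies only on the scale $t\sim n^{1/4}$.

In Appendices A–C the off-diagonal law is that of $\chi+\sigma\mathsf g$. Here $\chi$ is symmetric with $|\chi|\le K$, the variable $\mathsf g$ is an independent standard Gaussian, and $0\le\sigma\le1$. We use the Hamiltonian
$$
H(A)=n\,\mathrm{tr}V(B)+\lambda\sum_{a<b}A_{ab}^2,\qquad \varepsilon=\|V\|+|\lambda|\le\varepsilon_1,
$$
where $\varepsilon_1=\varepsilon_1(K)$ is small. In these appendices $C,c$ depend only on $K$, and subscripts show any further dependence.

No constant depends on $\rho$. By approximation at fixed $n$, we may therefore assume that $\rho$ has finite support. We write $\mathcal G=(z-B)^{-1}$, so that $\|\mathcal G\|\le1$.

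## 6. Appendix A: A Poincaré inequality for the weighted ensemble

For an entry $e=\{a,b\}$, possibly diagonal, put $E_e=\partial A/\partial A_{ab}$. Define
$$
\Gamma f(A)=\sum_e\ \sup_{|s|\le2K}|\partial_ef(A+sE_e)|^2 .
$$
Let $A^S$ be $A$ with the rows and columns in $S$ replaced by zeros.

**Lemma 1.** *Let $\tilde H$ be a signed sum of at most three functions $H(A^S)$, plus any linear function of $A$. Freeze any set of entries at arbitrary real values, and weight the law of the others by $e^{\tilde H}$. Then*
$$
\operatorname{Var}f\le C\,\mathbb E\,\Gamma f \tag{A.1}
$$
*for smooth $f$ such that $f$ and $\nabla f$ grow at most exponentially. The sum in $\Gamma$ runs over the unfrozen entries.*

For sign variables, a small Hessian is known to imply a spectral gap [14]. For general entries we use the Bochner method of [13].

*Proof.* **Derivatives.** The following bounds are additive, so we may consider a single term $H$. Subscripts on $H$ denote partial derivatives. A derivative of order $k$ of $n\,\mathrm{tr}\log(z-B)$ is $-n^{1-k/2}$ times a sum of $(k-1)!$ traces $\mathrm{tr}(\mathcal GT_1\cdots\mathcal GT_k)$. Therefore the matrices indexed by $e,e'$ satisfy
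$$
\|(H_{ee'})\|\le C\varepsilon,\qquad \|(H_{eee'})\|\le C\varepsilon. \tag{A.2}
$$
The second bound uses $\|\sum_e\alpha_eE_e\mathcal GE_e\|_{HS}\le C\sqrt n\,|\alpha|$. Indeed, this matrix has off-diagonal entries $\alpha_{ab}\mathcal G_{ab}$ and diagonal entries $\sum_b\alpha_{ab}\mathcal G_{bb}$.

A trace containing both $E_e$ and $E_{e'}$ has at least two factors $\mathcal G_{ab}$ with $a\in e$, $b\in e'$. Bounded shifts of two entries change $\mathcal G$ by $O(n^{-1/2})$. So, for $|s|,|s'|\le2K$,
$$
H_{ee'}(A+sE_e+s'E_{e'})=H_{ee'}+sH_{eee'}+s'H_{ee'e'}+O(r_{ee'}), \tag{A.3}
$$
where
$$
r_{ee'}=\frac1n\int\Big(n^{-1/2}+\sum_{a\in e,\,b\in e'}|\mathcal G_{ab}|\Big)^2|\rho|(dz).
$$
With $h_{ee'}=|H_{ee'}|+|H_{eee'}|+|H_{ee'e'}|+r_{ee'}$, we have
$$
\sum_{e'}r_{ee'}\le C\varepsilon,\qquad\sum_{e'}h_{ee'}^2\le C\varepsilon^2. \tag{A.4}
$$

**Bounded coordinates.** Replace each Gaussian by a normalized sum of many signs. Then $A_e=\sum_{p\in e}w_p\eta_p$, where $|\eta_p|\le K$, $0\le w_p\le1$ and $\sum_{p\in e}w_p^2\le3$.

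Let $c_p$ be the conditional law of $\eta_p$ given the other coordinates. Let $D_p$ be the identity minus the corresponding conditional expectation, and put $\mathcal L=\sum_pD_p$. Write $\nabla_pf$ for the change in $f$ when $\eta_p$ is replaced by $\eta_p'$, and put $d_p^2=\int(\nabla_pf)^2\,c_p(d\eta'_p)$. Then $\mathbb E\sum_pd_p^2=2(f,\mathcal Lf)$.

Fix distinct coordinates $p\in e$, $q\in e'$, and condition on all others. Write the law of $(\eta_p,\eta_q)$ as $e^{\varphi}$ times the product of its marginals. Sample $\eta'_p,\eta'_q$ independently from $c_p,c_q$.

After multiplication by $e^{\varphi(\eta_p',\eta_q')}$, the joint law of the four variables is invariant under $\eta_p\leftrightarrow\eta_p'$ and under $\eta_q\leftrightarrow\eta'_q$. By symmetrization, the integral of $\nabla_pf\,\nabla_qf$ against this measure is one quarter of the integral of $(\nabla_p\nabla_qf)^2$. It is thus nonnegative, and
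$$
(D_pf,D_qf)\ge-\mathbb E\iint\big(e^{\varphi(\eta'_p,\eta'_q)}-1\big)\nabla_pf\,\nabla_qf\,dc_p\,dc_q. \tag{A.5}
$$

As a function of the new values, the conditional law of the pair is proportional to $e^\Psi dc_p\,dc_q$, where $\Psi=\nabla_p\nabla_q\tilde H$. Put $\alpha=w_p(\eta'_p-\eta_p)$ and $\beta=w_q(\eta'_q-\eta_q)$. By (A.3),
$$
\Psi=H_{ee'}\alpha\beta+\tfrac12H_{eee'}\alpha^2\beta+\tfrac12H_{ee'e'}\alpha\beta^2+O(w_pw_qr_{ee'}).
$$
Moreover,
$$
e^\varphi=\frac{e^\Psi\; c_pc_q(e^\Psi)}{c_p(e^\Psi)\;c_q(e^\Psi)}
=1+(1-c_p)(1-c_q)\Psi+O(w_pw_qh_{ee'}^2).
$$
The centering replaces $\alpha,\alpha^2$ by functions of size $O(w_p)$ that do not depend on $q$, and likewise for $\beta,\beta^2$.

Now sum (A.5) over $p\ne q$. Adding the terms $p=q$ to the three main terms costs $C\varepsilon\sum d_p^2$. The main terms then become bilinear forms of the matrices (A.2), evaluated on vectors with components $\sum_{p\in e}O(w_pd_p)$. The remainders are bounded by (A.4) and the Schur test. Altogether,
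$$
\|\mathcal Lf\|^2\ge(1-C\varepsilon)(f,\mathcal Lf).
$$
The kernel of $\mathcal L$ consists of the constants, because the measure is equivalent to a product measure. For small $\varepsilon_1$, the spectral theorem gives
$$
\operatorname{Var}f\le2(f,\mathcal Lf)\le C\,\mathbb E\,\Gamma f.
$$
Finally let the number of signs tend to infinity. The sums of signs are uniformly sub-Gaussian, so the expectations converge. ∎

We record three consequences. First,
$$
\|f-\mathbb Ef\|_p\le CpL\qquad\text{if }\Gamma f\le L^2\text{ everywhere}. \tag{A.6}
$$
This is the usual iteration [15]. For $\phi(s)=\mathbb Ee^{s(f-\mathbb Ef)}$ and $|s|\le c/L$, (A.1) gives $(1-Cs^2L^2)\phi(s)\le\phi(s/2)^2$, and hence $\phi(s)\le2$.

Second, (A.1) holds under every linear tilt. So any vector $x$ of distinct entries satisfies
$$
\mathbb E\,e^{u\cdot(x-\mathbb Ex)}\le e^{C|u|^2}. \tag{A.7}
$$

Third, for $B$ or any principal submatrix,
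$$
\Gamma\mathcal G_{aa}\le\frac Cn\Big(\sum_b\big(|\mathcal G_{ab}|+n^{-1/2}\big)^2\Big)^2\le\frac Cn. \tag{A.8}
$$

## 7. Appendix B: Two rows of the matrix and their Wick products

### 7.1 Separating two rows

Put $t=A_{12}$, $x=(A_{1a})_{a\ge3}$, $y=(A_{2a})_{a\ge3}$, $X=(A_{11},x)$ and $Y=(A_{22},y)$. Let $M$ be the remaining minor, and $G_z=(z-M/\sqrt n)^{-1}$. Write
$$
H=H^0+I(t),\qquad H^0=H(A^{\{1\}})+H(A^{\{2\}})-H(A^{\{1,2\}}).
$$
Let $\mathbb P^0$ be the law of $(M,X,Y)$ weighted by $e^{H^0}$, with expectation $\mathbb E^0$.

Given $M$, the rows $X,Y$ are independent under $\mathbb P^0$. Their common law $\pi_M$ is invariant under $x\mapsto-x$. Lemma 1 applies to $\mathbb P^0$ and, uniformly in $M$, to $\pi_M$.

Define
$$
g_z(X)=\Big(z-\frac{A_{11}}{\sqrt n}-\frac{x^TG_zx}n\Big)^{-1},\qquad
\zeta_z=\frac{x^TG_zy}{\sqrt n},\qquad\xi_z=t+\zeta_z .
$$
The Schur complement formula gives, with $u_z=g_z(X)g_z(Y)\xi_z^2/n$,
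$$
I(t)=(2\tau+\lambda)t^2+n\int\log(1-u_z)\,\rho(dz), \tag{B.1}
$$
$$
(1-u_z)^{-1}=\mathcal G_{11}/g_z(X)=1+\xi_z\mathcal G_{12}/\sqrt n. \tag{B.2}
$$
The logarithm is the principal one. Indeed, by interlacing, adding a row changes $\operatorname{Im}\mathrm{tr}\log(z-B)$ by a number in $(0,\pi)$ when $\operatorname{Im}z>0$. The logarithm in (B.1) is a difference of two such increments.

Since $|g_z|\le1$, it follows that
$$
|n\log(1-u_z)|\le C\min\big(|\xi_z|^2,\sqrt n\,|\xi_z|\big). \tag{B.3}
$$
Put $g_z^0=\mathbb E^0g_z(X)$. By (A.6) and (A.8),
$$
\|g_z(X)-g_z^0\|_p\le Cp\,n^{-1/2}. \tag{B.4}
$$

Apply (A.7) to $x$, and then to $y$ after a Gaussian linearization of $|y|^2$. For $|s|\le c\sqrt n$ this gives
$$
\mathbb E^0e^{s\operatorname{Re}\zeta_z}\le\mathbb E^0e^{Cs^2|y|^2/n}\le e^{C's^2},
$$
and likewise for the imaginary part. So $\mathbb P^0(|\zeta_z|>s)\le Ce^{-c\min(s^2,s\sqrt n)}$. With (B.3) and Jensen's inequality in $z$, we obtain
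$$
\|\zeta_z\|_p\le C\sqrt p\quad(1\le p\le n),\qquad\mathbb E^0e^{2|I(t)|}\le Ce^{C\varepsilon t^2}. \tag{B.5}
$$

### 7.2 Cumulants of one row

Fix $M$. Let $\kappa_k$ be the $k$-th cumulant tensor of $x$ under $\pi_M$. It vanishes for odd $k$. Define the symmetric Appell tensors $P_k(x)$ by
$$
\frac{e^{s\cdot x}}{\mathbb Ee^{s\cdot x}}=\sum_{k\ge0}\frac1{k!}P_k(x)\cdot s^{\otimes k}.
$$
Let $\|\kappa_{a+b}\|_{a|b}$ be the norm of $\kappa_{a+b}$ as an operator from $a$-tensors to $b$-tensors. Iterating a Poincaré inequality to bound such tensors is a known device from the study of log-concave measures.

**Lemma 2.** *Uniformly in $M$, for $k,a,b\ge1$,*
$$
\|T\cdot P_k\|_2\le C^kk!\,\|T\|_{HS},\qquad
\|\kappa_{a+b}\|_{a|b}\le C^{a+b}a!\,b!,\qquad
\|\kappa_k\|_{HS}\le C^kk!\,\sqrt n .
$$

*Proof.* Let $\beta_k$ be the best constant in the first bound, with $\beta_0=1$. We may take $T$ symmetric. We have $\mathbb EP_k=0$ and
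$$
T\cdot P_k(x+se_i)=\sum_{l=0}^k\binom kl s^l\;T(e_i^{\otimes l},\cdot)\cdot P_{k-l}(x).
$$
Also $\sum_i\|T(e_i^{\otimes l},\cdot)\|_{HS}^2\le\|T\|_{HS}^2$ for $l\ge1$. So (A.1) yields
$$
\beta_k\le C\sum_{l=1}^kl\binom kl(2K)^{l-1}\beta_{k-l},
$$
and $\beta_k\le C^kk!$ follows by induction.

For the second bound use the identity
$$
\sum_{a,b\ge1}\frac{\kappa_{a+b}\cdot(s^{\otimes a}\otimes s'^{\otimes b})}{a!\,b!}
=\log\Big(1+\sum_{a,b\ge1}\frac{\mathbb E[P_a\otimes P_b]\cdot(s^{\otimes a}\otimes s'^{\otimes b})}{a!\,b!}\Big).
$$
By the first bound, the operator $\mathbb E[P_a\otimes P_b]/(a!\,b!)$ has norm at most $C^{a+b}$. Expanding the logarithm expresses $\kappa_{a+b}/(a!\,b!)$ through at most $2^{a+b}$ symmetrized tensor products of these operators, with coefficients bounded by one. This proves the second bound. Its case $a=1$ gives the third. ∎

Put $\Omega=\kappa_2$, and
$$
\Sigma_{zz'}(M)=\mathbb E^0[\zeta_z\zeta_{z'}\,|\,M]=\frac1n\mathrm{tr}(G_z\Omega G_{z'}\Omega),\qquad\Sigma_{zz'}=\mathbb E^0\Sigma_{zz'}(M).
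$$

**Lemma 3.** $\|\Sigma_{zz'}(M)-\Sigma_{zz'}\|_p\le Cp\,n^{-1/2}$.

*Proof.* The part of the Hamiltonian of $\pi_M$ that depends on $M$ is $\mathcal H=-n\int\log g_z(X)\,\rho(dz)$. Its derivative in a direction $T$ of $M$ is
$$
\partial_T\mathcal H=-n^{-1/2}\int g_z(X)\,x^TG_zTG_zx\;\rho(dz).
$$
Lemma 2 gives $\|\partial_T\mathcal H\|_2\le C\|T\|_{HS}$.

For $T=E_e$ with $e=\{a,b\}$, the quadratic forms in the first two derivatives involve only $(G_zx)_a$ and $(G_zx)_b$. These have bounded moments by (A.7). Hence $\|\partial_e\mathcal H\|_4\le Cn^{-1/2}$ and $\|\partial_e^2\mathcal H\|_2\le C/n$.

Now
$$
\partial_T\Omega=\operatorname{Cov}(xx^T,\partial_T\mathcal H),\qquad
\partial_e^2\Omega=\operatorname{Cov}\big(xx^T,\ \partial_e^2\mathcal H+(\partial_e\mathcal H-\mathbb E\partial_e\mathcal H)^2\big).
$$
Lemma 2 gives $\|\operatorname{Cov}(xx^T,F)\|_{HS}\le C\|F\|_2$. So
$$
\|\partial_T\Omega\|_{HS}\le C\|T\|_{HS},\qquad\|\partial_e\Omega\|_{HS}\le Cn^{-1/2},\qquad\|\partial^2_e\Omega\|_{HS}\le C/n.
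$$
The same bounds hold for $G_z$, and both matrices have bounded operator norm.

Thus $|\nabla\Sigma_{zz'}(M)|\le Cn^{-1/2}$ and $|\partial_e^2\Sigma_{zz'}(M)|\le Cn^{-3/2}$ for all $M$. It follows that $\Gamma\Sigma_{zz'}(M)\le C/n$, and (A.6) applies. ∎

### 7.3 Wick products

Let ${:}\zeta_{z_1}\cdots\zeta_{z_m}{:}$ denote the Wick product for the deterministic covariance $\Sigma$. It is the sum over partial pairings of the factors, with each pair replaced by $-\Sigma_{z_az_b}$.

For log-concave measures, the link between Poincaré inequalities and a central limit theorem for the inner product of two independent samples appears in [16]. We need an estimate of every order.

**Lemma 4.** *For $m\ge1$ and any functions $f(M,X)$, $f'(M,Y)$,*
$$
\big|\mathbb E^0[\,f f'\,{:}\zeta_{z_1}\cdots\zeta_{z_m}{:}\,]\big|\le(Cm)^{Cm}\,n^{-m/4}\,\|f\|_4\|f'\|_4 .
$$

*Proof.* Condition on $M$. The definition of the Appell tensors gives
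$$
x^{\otimes m}=\sum_{S\subset\{1,\dots,m\}}P_S(x)\otimes\sum_{\Pi}\bigotimes_{b\in\Pi}\kappa_b,
$$
where $\Pi$ runs over the partitions of $S^c$, and the subscripts indicate tensor positions.

Expand $y^{\otimes m}$ in the same way and integrate against $ff'$. The Appell tensors become $T=\mathbb E[fP_S]$ and $T'=\mathbb E[f'P_{S'}]$. By Lemma 2,
$$
\|T\|_{HS}\le C^{|S|}|S|!\,\|f\|_{L^2(\pi_M)},
$$
and likewise for $T'$.

Thus $\mathbb E^0[ff'\zeta_{z_1}\cdots\zeta_{z_m}|M]$ is $n^{-m/2}$ times a sum of at most $(m+1)^{2m}$ tensor contractions. Each is a bipartite multigraph with $m$ edges, which carry the matrices $G_{z_a}$. The vertices are $T$, $T'$, and cumulants of even degree at least two.

Call a connected component *simple* if it consists of two cumulants joined by two edges. Its value is $n\Sigma_{z_az_b}(M)$. Passing to the Wick product replaces this value by $n(\Sigma_{z_az_b}(M)-\Sigma_{z_az_b})$ and changes nothing else.

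We claim that any other component with $m'$ edges contributes at most the power $n^{m'/4}$. In the spirit of [17], order its vertices so that each vertex after the first has an earlier neighbour. Call a vertex *terminal* if it has no later neighbour.

The contraction is a product of operators. Each tensor acts from its earlier edges to its later edges, and as the identity on the other open edges. By Lemma 2, a cumulant costs $n^{1/2}$ if it is first or terminal, and no power of $n$ otherwise. The tensors $T,T'$ cost no power of $n$.

Terminal vertices are pairwise non-adjacent, so there are at most $m'/2$ terminal cumulants. If the component contains $T$ or $T'$, start from that vertex, and the claim follows. Otherwise $m'$ is even, and we start from a vertex of minimal degree. There are two cases.

* Some later vertex is not terminal. An edge joining it to an earlier vertex meets no terminal vertex. There are then at most $m'/2-1$ terminal vertices, and the claim follows.

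* Every later vertex is terminal. Then every edge meets the first vertex. Since its degree is minimal, there is exactly one other vertex. The cost is $n$, and $m'\ge4$ because the component is not simple.

This proves the claim. The constants of all vertices multiply to at most $C^m(m!)^2$. Finally integrate over $M$, using Hölder's inequality and Lemma 3. Each simple component then costs $Cm\,n^{1/2}$, as required for its two edges. ∎

## 8. Appendix C: The weight of a single entry

Under the weight $e^H$, the law of $A_{12}$ is its original law multiplied by a constant times
$$
Z(t)=\mathbb E^0e^{I(t)}.
$$
The function $Z$ is even.

**Proposition 5.** *Let $J\ge1$ and $n\ge n_0(K,J)$. There are $Z_0\in[c,C]$, a real $\theta$, and a polynomial $p(t)=1+\sum_{l\ge2}p_lt^{2l}$ of degree at most $C_J$, such that for all real $t$*
$$
\Big|\frac{d^i}{dt^i}\big(Z(t)-Z_0e^{\theta t^2}p(t)\big)\Big|\le C_Jn^{-J}e^{t^2/5},\qquad i=0,1,2, \tag{C.1}
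$$
*and*
$$
|\theta-2\tau-\lambda|\le C\|\rho\|+C_Jn^{-1/2},\qquad|p_l|\le C_Jn^{-l/2}. \tag{C.2}
$$
*Moreover, for $1\le k\le J$,*
$$
n^kp_{2k}=\frac{\vartheta^k}{k!}+O_J(\varepsilon^{k+1}+n^{-1/4}),\qquad\vartheta=-\frac12\int(g_z^0)^4\,\rho(dz). \tag{C.3}
$$

*Proof.* We may assume $J\geq2$. Call a term *negligible* if it is
$$
O_J\big(n^{-J}(1+|t|)^{C_J}e^{C\varepsilon t^2}\big).
$$
The constant in the exponent will not depend on $J$. Put $L=\lfloor\log^2n\rfloor$.

**Step 1: reduction to a polynomial.** Define polynomials in $\xi=(\xi_z)$ by
$$
Q(\xi)=-\int(g_z^0)^2\xi_z^2\,\rho(dz),
$$
$$
R(\xi)=-\int\big(g_z(X)g_z(Y)-(g^0_z)^2\big)\xi_z^2\,\rho(dz)-\sum_{l=2}^J\frac1{l\,n^{l-1}}\int g_z(X)^lg_z(Y)^l\xi_z^{2l}\,\rho(dz).
$$
Write $I=(2\tau+\lambda)t^2+Q+R_*$. By (B.1) and (B.3)–(B.5), for fixed $p$,
$$
\|R_*\|_p\le C_p(1+|t|)^4n^{-1/2},\qquad\|R_*-R\|_p\le C_{p,J}(1+|t|)^{2J+2}n^{-J}.
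$$
Also $|Q|+|R_*|\le\omega$, where $\omega=C\int|\xi_z|^2|\rho|(dz)$. Since $\|\omega\|_p\le C\varepsilon(t^2+p)$ for $p\le n$,
$$
\|\omega^\ell/\ell!\|_2\le C\,2^{-\ell}e^{C\varepsilon t^2}\qquad(\ell\le L+1). \tag{C.4}
$$

Expand $e^{Q+R_*}$ to order $L$. The expectation of the remainder is negligible, by (B.5) and (C.4). The terms with at least $2J$ factors $R_*$ are bounded by $|R_*|^{2J}\sum_{\ell\le L}\omega^\ell/\ell!$, whose expectation is negligible. In the other terms we may replace $R_*$ by $R$, and let the power of $Q$ run up to $L$.

So, up to a negligible term, $e^{-(2\tau+\lambda)t^2}Z(t)$ equals $\mathbb E^0F(t\mathbf 1+\zeta)$, where
$$
F=U\sum_{\ell\le L}\frac{Q^\ell}{\ell!},\qquad U=\sum_{i<2J}\frac{R^i}{i!}.
$$

The polynomial $U$ is a sum of monomials $f(M,X)f'(M,Y)\,\xi_{z_1}\cdots\xi_{z_d}$. Give such a monomial the weight $\|f\|_4\|f'\|_4$. In the quadratic part of $R$, split
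$$
g(X)g(Y)-(g^0)^2=(g(X)-g^0)\,g(Y)+g^0\,(g(Y)-g^0).
$$
By (B.4), and since $n^{1-l}\le n^{-l/2}$ for $l\ge2$, the part $U_d$ of degree $d$ has total weight at most $C_Jn^{-d/4}$.

**Step 2: Wick expansion.** Let $\gamma$ be a centered Gaussian vector with the covariance of $\zeta$, in the real space $\{\xi:\xi_{\bar z}=\bar\xi_z\}$. For every polynomial $F$,
$$
F(t\mathbf 1+\zeta)=\sum_{m\ge0}\frac1{m!}\sum_{z_1,\dots,z_m}\mathbb E_\gamma\big[\partial_{z_1}\cdots\partial_{z_m}F(t\mathbf 1+\gamma)\big]\;{:}\zeta_{z_1}\cdots\zeta_{z_m}{:}\,. \tag{C.5}
$$
Here $\partial_z=\partial/\partial\xi_z$, and the coefficients of $F$ are held fixed.

A monomial of degree $D$ and weight one contributes coefficients of total weight at most $2^D(|t|+C\sqrt D)^D$. The monomials of $U_dQ^\ell/\ell!$ have degree $2\ell+d$ and total weight at most $C_J\varepsilon^\ell/\ell!$. Their contribution therefore has weight at most
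$$
C_J\,2^{-\ell}(1+|t|)^{C_J}e^{C\varepsilon t^2}.
$$

Take $\mathbb E^0$ in (C.5) and apply Lemma 4. Only $m\le2L+C_J$ occurs, and in this range $(Cm)^Cn^{-1/4}\le n^{-1/8}$ for large $n$. The terms with $m\ge8J$ are thus negligible. In the remaining terms, the factor $2^{-\ell}$ allows us to replace $F$ by $Ue^Q$.

**Step 3: the Gaussian integral.** The form $Q$ is real on the space of $\gamma$, and Jensen's inequality gives $\mathbb Ee^{2|Q(\gamma)|}\le C$. Weighting the law of $\gamma$ by $e^{Q(\gamma)}$ therefore produces a centered Gaussian vector $\gamma'$ with $\mathbb E|\gamma'_z|^2\le C$.

For any polynomial $P$, completing the square gives
$$
\mathbb E_\gamma\big[(Pe^Q)(t\mathbf 1+\gamma)\big]=\mathbb E[e^{Q(\gamma)}]\;e^{\theta_Qt^2}\;\mathbb E\,P(t\mathbf b+\gamma'). \tag{C.6}
$$
Here, with $Q(\cdot,\cdot)$ the associated bilinear form,
$$
b_z=1+2\,\mathbb E[\gamma'_zQ(\mathbf 1,\gamma')]=1+O(\varepsilon),\qquad
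\theta_Q=Q(\mathbf 1)+2\,\mathbb E\,Q(\mathbf 1,\gamma')^2=O(\|\rho\|).
$$

A derivative of order $m$ of $U_de^Q$ is $e^Q$ times a polynomial of degree at most $d+m$. By (C.6) and Lemma 4, the term $(d,m)$ thus contributes $\mathbb E[e^{Q(\gamma)}]e^{\theta_Qt^2}$ times a polynomial in $t$. This polynomial has degree at most $d+m$ and coefficients $O_J(n^{-(d+m)/4})$. For $d=m=0$ it equals one.

Sum these polynomials, and keep the even part, since $Z$ is even. Divide by the constant term, which is $1+O_J(n^{-1/4})$. The coefficient $p_l$ of $t^{2l}$ is then $O_J(n^{-l/2})$.

To remove $p_1$, put $\theta=2\tau+\lambda+\theta_Q+p_1$, and multiply the polynomial by the first $2J$ terms of the series of $e^{-p_1t^2}$. This proves (C.2). It also proves (C.1) for $i=0$, with $e^{t^2/10}$ in place of $e^{t^2/5}$.

**Step 4: the coefficient $p_{2k}$.** Up to $O_J(n^{-l/2-1/4})$, the coefficient of $t^{2l}$ comes from terms with three properties: $d+m=2l$; all $m$ derivatives produce a factor $\partial Q$; and only the quadratic and quartic parts of $R$ occur.

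A term with $a_2$ quadratic and $a_4$ quartic factors is
$$
O_J\big(\varepsilon^{a_2+a_4+m}\,n^{-l/2}\big),\qquad 2a_2+4a_4+m=2l.
$$
In particular, the removal of $p_1$ acts as the insertion of further quadratic factors.

For $l=2k$, the power of $\varepsilon$ is at least $k+1$, unless $a_4=k$ and $a_2=m=0$. That term is
$$
\frac1{k!}\,\mathbb E^0\Big(-\frac1{2n}\int g_z(X)^2g_z(Y)^2\,b_z^4\,\rho(dz)\Big)^k .
$$
Now (B.4) and $b_z=1+O(\varepsilon)$ give (C.3).

**Step 5: derivatives of the error.** The first three derivatives of $I(t)$ are those of $H$, and they are $O(\sqrt n+|t|)$. By (B.5), the third derivative of the error in (C.1) is $O_J(n^{3/2}e^{t^2/10})$. Landau's interpolation inequality on unit intervals then bounds its first two derivatives by $C_Jn^{1-J/3}e^{t^2/5}$. Running the argument with $3J+3$ in place of $J$ finishes the proof. ∎

## 9. Appendix D: Proofs of Theorems 1 and 2

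From now on, constants may also depend on $j,\mu,\mu'$.

### 9.1 Interpolation

We join $\mu$ to $\mu'$ by a path $\mu_s$, $0\le s\le1$. If both laws are bounded, take $\mu_s=(1-s)\mu+s\mu'$. If one is Gaussian and the other is the law of a bounded $\chi$, take the laws of $\sqrt{1-s}\,\chi+\sqrt s\,\mathsf g$, traversed in the appropriate direction.

In both cases the moments below order $2j$ are constant, and the moment of order $2j$ is monotone in $s$. The functional $\dot\mu_s(\Phi)=\frac d{ds}\int\Phi\,d\mu_s$ satisfies
$$
|\dot\mu_s(\Phi)|\le C\sup_te^{-t^2/5}\big(|\Phi|+|\Phi'|+|\Phi''|\big)(t). \tag{D.1}
$$
For the second path, this follows from Gaussian integration by parts and $\mathbb E\chi=0$.

Put $N=n(n-1)/2$ and $\lambda_0=\varepsilon_1/2$. For $|\lambda|\le\lambda_0$ let
$$
f(s,\lambda)=\log\mathbb E_{\mu_s}e^H-\lambda N,\qquad\delta(s,\lambda)=N^{-1}\partial_\lambda f .
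$$
Thus $f(s,0)=W_n(\mu_s,V)$ and $\delta(s,0)=\delta_n(\mu_s,V)$.

By sign symmetry the off-diagonal entries remain centered under the weight. Lemma 1, applied to $A_{ab}$ and then to $\sum_{a<b}A_{ab}^2$, gives
$$
0\le\partial_\lambda^2f\le CN. \tag{D.2}
$$

Apply Proposition 5 with $J=j+1$. We may assume $|\theta|\le1/20$. With $\Lambda_s(\theta)=\log\int e^{\theta t^2}d\mu_s$, we get
$$
\delta(s,\lambda)=\Lambda_s'(\theta)-1+O(1/n). \tag{D.3}
$$

By the product rule and exchangeability, $\partial_sf=N\dot\mu_s(Z)/\mu_s(Z)$. Since $\dot\mu_s$ annihilates polynomials of degree below $2j$,
$$
\dot\mu_s(t^{2l}e^{\theta t^2})=O\big(|\theta|^{\max(j-l,0)}\big).
$$
So (C.1), (C.2) and (D.1) give
$$
|\partial_sf|\le CN\big(|\theta|+n^{-1/2}\big)^j. \tag{D.4}
$$

Neither endpoint is a random sign, so the fourth moment of $\mu_s$ stays above one. By compactness, $\Lambda_s''\ge c>0$ on $|\theta|\le1/20$. Since $\Lambda_s'(0)=1$, (D.3) implies
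$$
|\theta|\le C\big(|\delta(s,\lambda)|+1/n\big). \tag{D.5}
$$

We can now justify (2.4). By (C.2) and (D.3), $\delta_n(\mu,V+\tau'y^2)$ has opposite signs at $\tau'=\pm C(\|V\|+n^{-1/2})$. It is continuous in $\tau'$, so it vanishes in between.

### 9.2 Proof of Theorem 1

The remaining task is to show that $\theta$ stays small along the path.

By (C.2), we can choose $\varepsilon_0(K)\le\lambda_0$ so that $|\theta-\lambda|\le\lambda_0/2$ for large $n$. Then, for some $c_0>0$,
$$
\delta(s,\lambda_0)>c_0,\qquad\delta(s,-\lambda_0)<-c_0 .
$$
Put $\delta_0=\delta(0,0)$ and $\eta=|\delta_0|+n^{-1/2}$. If $|\delta_0|\ge c_0$, the theorem follows at once from $|\partial_sf|\le CN$ and $|\delta|\le C$.

Otherwise define
$$
f_*(s)=\min_{|\lambda|\le\lambda_0}\big(f(s,\lambda)-N\delta_0\lambda\big),\qquad\Delta(s)=f(s,0)-f_*(s).
$$
The minimum is attained at an interior point, where $\delta(s,\lambda)=\delta_0$. By convexity, $\Delta(0)=0$.

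The function $f_*$ is Lipschitz, and almost everywhere its derivative is $\partial_sf$ at the minimizer. So (D.4) and (D.5) give
$$
|f_*'|\le CN\eta^j.
$$
Next, (D.2) gives
$$
\Delta(s)\ge cN\big(\delta(s,0)-\delta_0\big)^2. \tag{D.6}
$$
Since $\delta$ is bounded and $j\ge2$, it follows from (D.4)–(D.6) that
$$
|\partial_sf(s,0)|\le CN\eta^j+C\Delta(s).
$$

Hence $\Delta'\le CN\eta^j+C\Delta$, and Gronwall's inequality gives $\Delta(s)\le CN\eta^j$. Writing
$$
f(1,0)-f(0,0)=\Delta(1)+f_*(1)-f_*(0)
$$
proves (2.2). By (D.6),
$$
|\delta(s,0)-\delta_0|\le C\eta^{j/2}\qquad(0\le s\le1), \tag{D.7}
$$
which contains (2.3). ∎

### 9.3 Proof of Theorem 2

Take $\lambda=0$, so that $\varepsilon=\|V\|$. Since $j\ge4$, (D.7) and (D.5) give $\theta=o(n^{-1/2})$, uniformly in $s$. In $\dot\mu_s(Z)$, every term other than $p_{2k}t^{4k}$ then contributes $o(n^{-k})$. By (C.3),
$$
n^{k-2}\,\partial_sf(s,0)=\frac12\,\dot\mu_s(t^{4k})\Big(\frac{\vartheta^k}{k!}+O_{K,k}(\varepsilon^{k+1})\Big)+o(1). \tag{D.8}
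$$

It remains to evaluate $\vartheta$. By (B.5), the weighted ensemble has a density bounded in $L^2$ with respect to $\mathbb P^0\otimes\mu_s$. So (B.2), (B.4) and exchangeability give
$$
g_z^0=\langle n^{-1}\mathrm{tr}\,\mathcal G\rangle_V+O(n^{-1/2}).
$$

Consider the potentials $\beta V$, $0\le\beta\le1$. Direct differentiation gives
$$
\Gamma(n^{-1}\mathrm{tr}\,\mathcal G)\le Cn^{-2},\qquad\Gamma H\le C\varepsilon^2(n^2+\mathrm{tr}A^2).
$$
Also $\langle\mathrm{tr}A^2\rangle_{\beta V}\le Cn^2$. For Gaussian diagonal entries this follows from integration by parts and the bound $|\partial_{aa}H|\le\varepsilon(\sqrt n+2|A_{aa}|)$. Lemma 1 now yields
$$
\frac d{d\beta}\langle n^{-1}\mathrm{tr}\,\mathcal G\rangle_{\beta V}=\operatorname{Cov}_{\beta V}(n^{-1}\mathrm{tr}\,\mathcal G,H)=O_K(\varepsilon).
$$

At $\beta=0$ Wigner's theorem applies. Hence $g_z^0=\mathsf m(z)+O_K(\varepsilon)+o(1)$, uniformly in $s$ and $z$, where $\mathsf m(z)=(z-\sqrt{z^2-4})/2$. The expansion
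$$
\log(1-2\cos\phi/z)=\text{const}-2\sum_{l\ge1}\mathsf m(z)^l\,\frac{\cos l\phi}l
$$
shows that $\hat V_2=-\frac14\int\mathsf m^4\,d\rho$. Therefore $\vartheta=2\hat V_2+O_K(\varepsilon^2)+o(1)$.

Finally, $\dot\mu_s(t^{4k})$ has constant sign and integral $v'_{4k}-v_{4k}$. Integrating (D.8) gives (3.1). ∎

## 10. Appendix E: Comparison with the invariant ensemble

We prove Corollary 3. For Gaussian entries, the weighted ensemble has density proportional to $e^{-n\,\mathrm{tr}\,\mathcal U(B)}$, with $\mathcal U=y^2/4-V$. This potential is analytic near the real line and uniformly convex.

For such potentials, the one-cut results of [4] give the full expansion of $W_n^{\rm GOE}$ stated in Section 3. They also give
$$
\langle\mathrm{tr}B^i\rangle_V=n\int y^i\,d\varrho_V+O(1),\qquad i=1,2.
$$
Lemma 1 gives $\operatorname{Var}(\mathrm{tr}B)\le C$. By orthogonal invariance,
$$
\langle A_{12}^2\rangle_V=\frac{n\langle\mathrm{tr}B^2\rangle_V-\langle(\mathrm{tr}B)^2\rangle_V}{(n-1)(n+2)}=\operatorname{Var}(\varrho_V)+O(1/n).
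$$
So $\delta_n=O(1/n)$ for the Gaussian law. Theorems 1 and 2, started from this law, prove the corollary except for random signs.

For random signs, use the path $\sqrt{1-s}\,\chi+\sqrt s\,\mathsf g$, and put $f_*(s)=\min_{|\lambda|\le\lambda_0}f(s,\lambda)$. At $s=0$ the function $f$ does not depend on $\lambda$, so $f_*(0)=W_n(\mu,V)$. At $s=1$, convexity and $\delta_n=O(1/n)$ give $f_*(1)=W_n^{\rm GOE}(V)+O(n)$.

Equations (D.3) and (D.4) still hold with $j=2$, and now $\Lambda_s''\ge cs$. For $s\ge C/n$ the minimizer is therefore interior, and there $|\theta|\le C/(ns)$. Hence, almost everywhere,
$$
|f_*'(s)|\le CN\big(\min\{1,(ns)^{-2}\}+1/n\big).
$$
The integral of the right side is $O(n)$, which proves (3.2) for random signs. ∎

It remains to check that the variance condition can be met. Translating and dilating the minimizer give $\int\mathcal U'\,d\varrho_V=0$ and $\int y\,\mathcal U'\,d\varrho_V=\frac12$. Since $|V'(y)-2\tau y|\le\|\rho\|$, these imply
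$$
\operatorname{Var}(\varrho_V)=(1-4\tau)^{-1}+O(\|\rho\|).
$$
The variance is continuous in $\tau$, so it equals one for some $\tau=O(\|\rho\|)$.
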